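# A sharp dimension threshold for computing the Bayesian bridge quantile regression posterior

Claude

*Autonomous unpublished manuscript*

Conditioning the prior on the scale parameter makes the Bayesian bridge quantile regression posterior unimodal, given the regularization parameter, when the bridge exponent satisfies $q\ge1$. We determine when this posterior can be computed for $0<q<1$. The model has an asymmetric Laplace likelihood, the invariant prior for the scale and a fixed Gamma prior for the regularization parameter. The data are $n$ i.i.d. observations with $m\le n^{\alpha}$ independent standard normal covariates, a linear conditional quantile with bounded coefficients, and regular, possibly heteroscedastic errors.

If $\alpha<q/2$, a polynomial-time algorithm samples the posterior with vanishing total variation error, with probability tending to one. If $\alpha>q/2$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for some $c>0$ no polynomial-time algorithm can locate the posterior of one coefficient within $n^{c}$ standard errors for all such distributions. This holds even for asymmetric Laplace errors whose scale varies by an arbitrarily small fixed fraction. With a fixed regularization parameter $n^\gamma$, $0<\gamma\le1/2$, and $\alpha\le(1-q)/2$, the threshold is $\gamma=q/2$. The hard instance is encoded in the heteroscedasticity, while the design is as well conditioned as usual.

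Keywords and phrases: Asymmetric Laplace density, Bridge regression, Heteroscedasticity, NP-hardness, Posterior sampling.

## 1. INTRODUCTION

Linear quantile regression (Koenker and Bassett [16]) models the $p$th conditional quantile of a response $y_i$ as $\boldsymbol x_i'\boldsymbol\beta$, with $\boldsymbol\beta\in\mathbb R^m$. Its usual Bayesian treatment (Yu and Moyeed [23]) takes the asymmetric Laplace distribution (ALD) as a working model. The likelihood is proportional to

$$\sigma^n e^{-\sigma L(\boldsymbol\beta)},\qquad L(\boldsymbol\beta)=\sum_{i=1}^n\rho_p(y_i-\boldsymbol x_i'\boldsymbol\beta),\qquad \rho_p(t)=t\,(p-1\{t\le0\}).\tag{1}$$

Cai and Sun [6] combined (1) with a bridge prior conditioned on the scale,

$$p(\boldsymbol\beta|\sigma,\lambda)=\prod_{j=1}^m\frac{\lambda^{1/q}\sigma\, e^{-\lambda|\sigma\beta_j|^q}}{2\Gamma(1+1/q)},\qquad p(\sigma)\propto\frac1\sigma,\qquad\lambda\sim\mathrm{Gamma}(a_0,b_0).\tag{2}$$

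Extending an argument of Park and Casella [20], they showed that for $q\ge1$ the log posterior given $\lambda$ is concave in $(\sigma\boldsymbol\beta,\sigma)$. They wanted unimodality because its failure harms posterior computation. Their bridge analyses use $q=1/2$, however, and they asked whether the guarantee survives for $q<1$.

Bridge posteriors with $q<1$ can have several modes (Polson et al. [21]), but a multimodal law may still be easy to sample. The underlying question is whether the posterior can be computed on ordinary data. Earlier work points in two directions.

- Hardness results rely on specially built designs. Chen et al. [7] proved that the least squares bridge estimator is NP-hard to compute. Bruna and Han [5] related posterior sampling to Ising models, for which Galanis et al. [10] found the exact spectral threshold for NP-hardness. Lower bounds for sparse regression with random noise use ill-conditioned designs (Gupte et al. [11]; Zhang et al. [24]).
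- Well-conditioned problems have led to efficient algorithms. These cover nearly normal posteriors, including those of quantile regression (Belloni and Chernozhukov [4]; Tang and Yang [22]). They also cover multimodal mean regression posteriors under random designs (Kumar et al. [17]; Montanari and Wu [19]).

One would therefore expect the posterior to be tractable when the covariates are independent normal variables and $n$ is much larger than $m^2$. We show that this is false, and that the boundary is $m=n^{q/2}$. For $q=1/2$ it is $m=n^{1/4}$.

The reason is particular to quantile regression. If $f(\cdot|\boldsymbol x)$ is the conditional error density, the curvature of (1) is governed by

$$\boldsymbol H=E\{f(0|\boldsymbol x)\,\boldsymbol x\boldsymbol x'\}\tag{3}$$

and not by the covariance of $\boldsymbol x$. A slight heteroscedasticity can write a graph into $\boldsymbol H$ without changing the design. Once $m$ exceeds $n^{q/2}$, the Gamma prior allows the null coefficients to raise $\lambda$ until the bridge turns each weak signal into a binary variable. The posterior then finds a largest independent set of the graph.

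Section 2 states the results. Section 3 gives the sampler and Section 4 constructs the hard distributions. Section 5 discusses what remains open. The proofs are in the appendices.

## 2. THE COMPUTATIONAL THRESHOLD

Fix rational numbers $p,q\in(0,1)$ and $a_0,b_0>0$. The pairs $(\boldsymbol x_i,y_i)$ are i.i.d., with

$$y=\boldsymbol x'\boldsymbol\beta^*+e,\qquad\boldsymbol x\sim N(\boldsymbol 0,\boldsymbol I_m),\qquad m\le n^\alpha.\tag{4}$$

We consider two classes of distributions.

*Condition A.* For a fixed $B$, $\|\boldsymbol\beta^*\|_\infty\le B$ and $E(e^2|\boldsymbol x)\le B$. The density $f(\cdot|\boldsymbol x)$ has $p$th quantile zero, is bounded by $B$, is $B$-Lipschitz, and satisfies $f(0|\boldsymbol x)\ge1/B$.

*Condition B.* For a fixed rational $\delta\in(0,1/2]$, $\|\boldsymbol\beta^*\|_2\le1$ and $e=s(\boldsymbol x)e^0$. Here $s(\boldsymbol x)\in\{1-\delta,1+\delta\}$, and $e^0$ is independent of $\boldsymbol x$ with density $p(1-p)e^{-\rho_p(t)}$.

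Condition B implies Condition A with a constant that depends only on $p$. Under Condition B, the only misspecification in (1) is the small variation of the scale.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the class considered. An algorithm *samples the posterior* if, w.h.p., the law of its output is within $o(1)$ of the joint posterior in total variation.

An algorithm *$c$-locates the posterior* if, for all large $n$ and all distributions in the class, its output lies within $n^{-1/2+c}$ of the central 99% credible interval for $\beta_1$ with probability at least $2/3$. This probability is over both the data and the algorithm. The task is weak. It is achieved by the posterior median, and by one draw from any law within total variation distance $1/4$ of the posterior.

As is usual for sampling, the positive statements count arithmetic operations, elementary function evaluations and random draws. The negative statements concern randomized Turing machines, with the data rounded to $n$ binary places. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-complete problems have no randomized polynomial-time algorithm.

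**Theorem 1.** *Consider the likelihood (1) and the prior (2), with data from (4).*

*(a). If $\alpha<q/2$, a polynomial-time algorithm samples the posterior under Condition A.*

*(b). If $\alpha>q/2$, then for every $\delta$ there is $c>0$ such that no polynomial-time algorithm $c$-locates the posterior under Condition B, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The next theorem treats a regularization parameter chosen in advance.

**Theorem 2.** *In (2), fix $\lambda=n^\gamma$ with rational $\gamma\in(0,1/2]$.*

*(a). If $\gamma<q/2$ and $\alpha\le1/2-\gamma$, a polynomial-time algorithm samples the posterior under Condition A.*

*(b). If $\gamma>q/2$, the conclusion of Theorem 1(b) holds for every $\alpha>0$.*

Table 1. Summary of Theorems 1 and 2

| Regularization parameter | Polynomial-time sampling | NP-hard to locate |
|---|---|---|
| $\lambda\sim\mathrm{Gamma}(a_0,b_0)$ | $\alpha<q/2$ | $\alpha>q/2$ |
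| $\lambda=n^\gamma$, $0<\gamma\le1/2$ | $\gamma<q/2$ and $\alpha\le1/2-\gamma$ | $\gamma>q/2$ and $\alpha>0$ |

Mean regression behaves differently on the same designs.

**Proposition 1.** *Replace (1) by the normal likelihood with precision $\sigma^2$, and let $\alpha<(2+q)/(6-q)$. W.h.p. over the design, the following holds for all $\boldsymbol y$, all $\sigma$ and all $\lambda\le m\log^2n$. The conditional posterior of $\boldsymbol\beta$ is a mixture of product measures with a strongly log-concave mixing density.*

This is the structure that Montanari and Wu [19], following Bauerschmidt and Bodineau [3], use for efficient sampling. The bound on $\lambda$ has posterior probability $1-o(1)$ under (2). Since $(2+q)/(6-q)>q/2$, the hardness in Theorem 1 cannot be attributed to the spectrum of the design.

**Remark 1.** In parts (b) the distribution is chosen adversarially, but the data are a typical sample from it. The statements remain true if the algorithm is also told the distribution. They apply to every Markov chain with polynomial-time initialization and updates, to variational methods, and to any efficient reparametrization.

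**Remark 2.** The order $\lambda=n^{q/2}$ is the one at which the least squares bridge estimator begins to set coefficients to zero (Knight and Fu [15]). Thus, in Theorem 2, hardness begins where the penalty becomes strong enough to select variables. Under the Gamma prior, $\lambda$ is at most of order $m$ a posteriori, which suggests the exponent in Theorem 1.

**Remark 3.** Theorem 1 also holds for the unconditional prior of Alhamzawi and Algamal [1], in which $\sigma$ and $\eta=\lambda\sigma^q$ have independent proper Gamma priors. In (5) below, $g$ then no longer depends on $\sigma$. An extra factor $\sigma^ae^{-b\sigma}$ appears, which is bounded above everywhere and bounded below on compact subsets of $(0,\infty)$. Neither change affects the proofs.

## 3. SAMPLING BELOW THE THRESHOLD

Put $\eta=\lambda\sigma^q$ and $\pi_\eta(t)=\eta^{1/q}e^{-\eta|t|^q}/\{2\Gamma(1+1/q)\}$. The posterior of $(\boldsymbol\beta,\sigma,\eta)$ is proportional to

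$$\sigma^{n-1}e^{-\sigma L(\boldsymbol\beta)}\,g(\eta|\sigma)\prod_{j=1}^m\pi_\eta(\beta_j),\tag{5}$$

where $g(\cdot|\sigma)$ is the $\mathrm{Gamma}(a_0,b_0\sigma^{-q})$ density. When $\lambda$ is fixed, $g$ is omitted and $\eta$ is a function of $\sigma$.

The algorithm does not use a normal approximation, and it retains the cusps of the prior up to a negligible smoothing. For $\alpha<1/2$, define

$$c_0=\frac{1/2-\alpha}4,\qquad h=n^{-1/2-2c_0},\qquad\varepsilon_n=n^{-c_0/2},\qquad r=n^{-1/5}.\tag{6}$$

Let $K(t)=\frac{15}{16}(1-t^2)_+^2$ and $K_h(t)=K(t/h)/h$. Define $L_h$ like $L$, with $\rho_p$ replaced by $\tilde\rho=\rho_p*K_h$. This is the convolution smoothing of Fernandes et al. [9] and He et al. [12]. We take $h$ small enough that the posterior itself hardly changes. Also let $U(t)=(t^2+n^{-4/q})^{q/2}$.

The procedure has four steps.

(a). Find $\hat{\boldsymbol\beta}$ with $L(\hat{\boldsymbol\beta})\le\min L+1$ by convex optimization, and set $\hat\sigma=n/L(\hat{\boldsymbol\beta})$.

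(b). Let $Q$ be the second-order Taylor polynomial of $L_h$ at $\hat{\boldsymbol\beta}$. Fix a smooth cutoff $\phi$ equal to one on $[0,2]$ and zero on $[3,\infty)$. Set

$$V=Q+\phi(\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|/r)(L_h-Q),\qquad
\mu_{\sigma,\eta}(\boldsymbol\beta)=\frac{\exp\{-\sigma V(\boldsymbol\beta)-\eta\sum_jU(\beta_j)\}}{Z(\sigma,\eta)}.\tag{7}$$

(c). Estimate $\log Z$, up to an additive constant, on a fine grid in $[\hat\sigma/2,2\hat\sigma]\times[1/n,m\log^2n]$. Use Monte Carlo estimates of its gradient. Then draw $(\sigma,\eta)$ from the tabulated density proportional to $\sigma^{n-1}g(\eta|\sigma)\eta^{m/q}Z(\sigma,\eta)$.

(d). Draw $\boldsymbol\beta$ from $\mu_{\sigma,\eta}$, and return $(\boldsymbol\beta,\sigma,\eta\sigma^{-q})$.

For fixed $\lambda$, the grid is over $\sigma$ alone. Draws from $\mu_{\sigma,\eta}$ are produced by the proximal sampler, for which we use the following result.

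*Proximal sampler (Chen et al. [8]).* Suppose that $\mu\propto e^{-\Psi}$ on $\mathbb R^m$ satisfies $\mathrm{Var}_\mu(F)\le\kappa^{-1}E_\mu\|\nabla F\|^2$ for all smooth $F$, and that $\|\nabla^2\Psi\|\le M$. With step size $s_0\asymp1/(Mm)$, each iteration reduces the $\chi^2$ divergence from $\mu$ by a factor $(1+\kappa s_0)^2$. An iteration requires one well-conditioned convex minimization and $O(1)$ expected rejection steps.

## 4. HARD DISTRIBUTIONS ABOVE THE THRESHOLD

Deciding whether a graph $G$ has an independent set of size $l$ is NP-complete (Karp [14]). We turn $(G,l)$ into a distribution satisfying Condition B. By adding isolated vertices and increasing $l$, we may assume that $G$ is large.

### 4.1 The graph

Label the vertices of $G$ as $2,\dots,k-4$, with $1\le l\le k$. Add a vertex $1$ adjacent to all of them, and four isolated vertices $k-3,\dots,k$. Let $\boldsymbol J$ be four times the adjacency matrix of the enlarged graph. With $\boldsymbol a=(2l-1,2,\dots,2)'$, put

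$$F(\boldsymbol z)=\boldsymbol a'\boldsymbol z-\tfrac12\boldsymbol z'\boldsymbol J\boldsymbol z,\qquad\boldsymbol z\in\{0,1\}^k.$$

Removing a vertex of $G$ that has a selected neighbor increases $F$. Hence the maximum over $z_1=0$ is $8$ plus twice the independence number of $G$, and the maximum over $z_1=1$ is $2l+7$. Every maximizer therefore has $z_1=\iota$, where $\iota=0$ if $G$ has an independent set of size $l$ and $\iota=1$ otherwise. Note that $F$ is integer valued, $\|\boldsymbol J\|\le4k$ and $\|\boldsymbol a\|\le3k$.

### 4.2 The errors

Let $\theta=k^{-4}$ and $\mu_1=E|x_1|$. To each edge $\{j,j'\}$ assign an interval $T_{jj'}\subset(0,\infty)$ with $P(|x_k|\in T_{jj'})=4\theta/(\delta\mu_1^2)$. For large $k$ these intervals can be taken disjoint. Define $s(\boldsymbol x)=1+\delta\chi(\boldsymbol x)$, where

$$\chi(\boldsymbol x)=\begin{cases}-\mathrm{sgn}(x_jx_{j'}),&\text{if }|x_k|\in T_{jj'},\\ \mathrm{sgn}(x_{k-3}x_{k-2}x_{k-1}x_k),&\text{otherwise.}\end{cases}$$

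Then $s$ is an even function of $(x_1,\dots,x_k)$ and $Es(\boldsymbol x)=1$. Since $\chi=\pm1$, we have $f(0|\boldsymbol x)=I_0\{1-\delta\chi(\boldsymbol x)\}$, with $I_0=p(1-p)/(1-\delta^2)$.

Changing the sign of one coordinate at a time shows that $E(\chi x_jx_{j'})$ is $-4\theta/\delta$ on edges and zero otherwise. Thus

$$\boldsymbol H=I_0\,\mathrm{diag}(\boldsymbol I_k+\theta\boldsymbol J,\ \boldsymbol I_{m-k}),\qquad E\rho_p(e)=1.\tag{8}$$

The curvature $I_0$ exceeds the score variance $p(1-p)$ by $d_0=I_0-p(1-p)>0$. This excess is what pushes $\lambda$ upward.

### 4.3 The coefficients

The strictly convex function $t/2+t^{q-1}$ on $(0,\infty)$ has its minimum $c_q$ at $t_q=\{2(1-q)\}^{1/(2-q)}$. Therefore

$$\varphi(t)=t^2/2-c_qt+|t|^q$$

is nonnegative and vanishes exactly at $0$ and $t_q$. Define

$$\boldsymbol t^*=(\boldsymbol I_k+\theta\boldsymbol J)^{-1}(c_q\boldsymbol 1+\theta t_q\boldsymbol a),\qquad\text{so that }\|\boldsymbol t^*\|=O(\sqrt k).$$

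Take $n=k^D$ for a large fixed integer $D$. For Theorem 2, set $m=k$ and $\eta_0=n^\gamma$. For Theorem 1, take a small rational $\xi>0$ and set

$$m=\lceil n^{q/2+\xi}\rceil,\qquad\eta_0=\Big(\frac{mn\,d_0\kappa_q}{qb_0}\Big)^{q/(2+q)},\qquad\kappa_q=\frac{\Gamma(3/q)}{\Gamma(1/q)}.\tag{9}$$

In both cases, define $\tau$, $\Theta$ and $\boldsymbol\beta^*$ by

$$I_0n\tau^2=\eta_0\tau^q=\Theta,\qquad\boldsymbol\beta^*=(\tau\boldsymbol t^{*\prime},\boldsymbol 0')'.\tag{10}$$

**Proposition 2.** *In the settings of Theorems 1(b) and 2(b), $\xi$ and $D$ can be chosen so that, for large $k$, Condition B holds, $m\le n^\alpha$ and $\Theta\ge k^{16}$. Moreover, w.h.p. and uniformly over $(G,l)$,*

$$P\big(|\beta_1-\iota t_q\tau|\le\tau/k\ \big|\ \text{data}\big)=1-o(1).$$

*This also holds for the rounded data.*

So the posterior either shrinks $\beta_1$ almost to zero or keeps it many standard errors away from zero, and the choice reveals $\iota$.

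## 5. CONCLUSION AND DISCUSSION

For the model of Cai and Sun [6] with $q<1$ and normal covariates, posterior computation changes from polynomial time to NP-hard at the dimension exponent $q/2$. Above that exponent, no algorithmic substitute for their unimodality theorem covers all heteroscedastic errors, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Conditioning the prior on the scale does not move the threshold.

The results have limits. We do not treat the critical exponent itself. The hard distributions have signals near the selection boundary and a scale function built for the purpose, so the result does not say that most applications are hard. We have not settled the case of homoscedastic errors above the threshold. Finally, the algorithm of Section 3 establishes polynomial complexity but is not meant for routine use. It remains open whether the usual Gibbs samplers mix rapidly throughout $\alpha<q/2$.

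## APPENDIX A

Constants $c$ and $C$ depend only on the fixed parameters, and $n$ is large. Unmarked norms are Euclidean or operator norms. Write $\boldsymbol u=\boldsymbol\beta-\boldsymbol\beta^*$, $R(\boldsymbol u)=L(\boldsymbol\beta)$ and $R_h(\boldsymbol u)=L_h(\boldsymbol\beta)$. Let

$$\psi(t)=p-1\{t\le0\},\qquad\boldsymbol W=\sum_i\psi(e_i)\boldsymbol x_i,\qquad\sigma_0=1/E\rho_p(e).$$

Condition A gives $B^{-1}\boldsymbol I\preceq\boldsymbol H\preceq B\boldsymbol I$ and $c\le\sigma_0\le C$. Since $P(e\le0|\boldsymbol x)=p$, the variable $\psi(e_i)$ is independent of $\boldsymbol x_i$. Hence, given all the $\psi(e_i)$,

$$\boldsymbol W/\sqrt n\sim N(\boldsymbol 0,\varsigma^2\boldsymbol I_m),\qquad\varsigma^2=n^{-1}\sum_i\psi(e_i)^2.\tag{11}$$

W.h.p., each of $\max_{i,j}|x_{ij}|$, $\|\boldsymbol W\|_\infty/\sqrt n$, $\sqrt n\,|\varsigma^2-p(1-p)|$ and $|R(\boldsymbol 0)-n/\sigma_0|/\sqrt n$ is at most $\log n$. We work on this event.

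**Lemma 1.** *Assume Condition A and $\alpha<1/2$. W.h.p., $\|\nabla R_h(\boldsymbol 0)+\boldsymbol W\|\le\varepsilon_n\sqrt n$ and, for all $\|\boldsymbol u\|\le4r$,*

$$\sum_iK_h(e_i-\boldsymbol x_i'\boldsymbol u)\le Cn,\qquad|R_h(\boldsymbol u)-R(\boldsymbol u)|\le\varepsilon_n,\qquad\|n^{-1}\nabla^2R_h(\boldsymbol u)-\boldsymbol H\|\le\varepsilon_n.\tag{12}$$

*Consequently, on the same ball,*

$$R_h(\boldsymbol u)-R_h(\boldsymbol 0)=-\boldsymbol W'\boldsymbol u+\tfrac n2\boldsymbol u'\boldsymbol H\boldsymbol u+O\{\varepsilon_n(1+n\|\boldsymbol u\|^2)\}.\tag{13}$$

*Proof.* We have $\tilde\rho''=K_h$. For a unit vector $\boldsymbol v$, put $Y=(\boldsymbol v'\boldsymbol x)^2K_h(e-\boldsymbol x'\boldsymbol u)$. The Lipschitz condition gives $|EY-\boldsymbol v'\boldsymbol H\boldsymbol v|\le C(r+h)$. Boundedness of $f$ gives $EY^j\le j!\,(C/h)^{j-1}$ for $j\ge2$.

Take an $n^{-6}$-net for $\boldsymbol u$ and a $1/4$-net for $\boldsymbol v$. Together they have $e^{O(m\log n)}$ points. By Bernstein's inequality, w.h.p. the empirical means of $Y$ over these nets deviate from their expectations by at most

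$$C\{m\log n/(nh)\}^{1/2}\le Cn^{-c_0}\sqrt{\log n}.$$

The map $\boldsymbol u\mapsto n^{-1}\nabla^2R_h(\boldsymbol u)$ has Lipschitz constant at most $Ch^{-2}\max_i\|\boldsymbol x_i\|^3\le n^5$. This proves the last bound in (12).

The same argument applied to $K_{2h}(e-\boldsymbol x'\boldsymbol u)$ shows that, uniformly in $\boldsymbol u$, at most $Cnh$ residuals lie in $[-h,h]$. The first bound follows. So does the second, because $0\le\tilde\rho(t)-\rho_p(t)\le h1\{|t|\le h\}$ and $nh^2=n^{-4c_0}$.

Finally, $|\tilde\rho'(t)-\psi(t)|\le1\{|t|\le h\}$. Thus $\nabla R_h(\boldsymbol 0)+\boldsymbol W$ has mean of norm at most $Cnh$ and total variance at most $Cnmh$. Chebyshev's inequality gives the gradient bound, and Taylor's formula gives (13). □

**Lemma 2.** *Assume Condition A and $\alpha<1/2$. Use either the prior (2), or a fixed $\lambda\in[1,\sqrt n]$ with $\lambda\sum_j|\beta_j^*|^q=O(\sqrt n)$. W.h.p., the following holds for every convex $\bar R$ with $|\bar R-R_h|\le2\varepsilon_n$ on $\{\|\boldsymbol u\|\le r\}$. With $\bar R$ as the loss, (5) is integrable and gives probability $1-o(1)$ to*

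$$\mathcal A=\{\|\boldsymbol u\|\le r,\ |\sigma/\sigma_0-1|\le r,\ 1/n\le\eta\le m\log^2n\}.$$

*For fixed $\lambda$, the constraint on $\eta$ is omitted.*

*Proof.* By (13) and convexity, $\bar R(\boldsymbol u)\ge\bar R(\boldsymbol 0)+cn^{3/5}$ for $\|\boldsymbol u\|\ge r$. Everywhere, $\bar R(\boldsymbol u)\ge\bar R(\boldsymbol 0)-Cm\log^2n\ge\bar R(\boldsymbol 0)-\sqrt n$. Put $A=\Gamma(n)\bar R(\boldsymbol 0)^{-n}$.

Given $\sigma$, the prior on the other parameters is a probability measure. Hence the integral of (5) over $\|\boldsymbol u\|>r$ is at most $Ae^{-cn^{3/5}}$. By the Gamma tail bound, the integral over $|\sigma/\sigma_0-1|>r$ is at most $Ae^{C\sqrt n-cn^{3/5}}$.

On the cube $\|\boldsymbol u\|_\infty\le n^{-1/q}$, we have $\bar R\le\bar R(\boldsymbol 0)+C$. For $\sigma$ near $\sigma_0$, this cube has prior probability at least $e^{-C\sqrt n}$; under (2), restrict $\eta$ to $[1,2]$ to see this. The total integral is therefore at least $Ae^{-C\sqrt n}$, which proves the claims about $\boldsymbol u$ and $\sigma$.

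Under (2), $\eta$ given $(\boldsymbol\beta,\sigma)$ is Gamma with shape $m/q+a_0$ and rate $b_0\sigma^{-q}+\sum_j|\beta_j|^q$. On the set just obtained, this rate lies in $[c,Cm]$. The bounds on $\eta$ follow. □

Rounding the data leaves the loss convex and changes it by $o(\varepsilon_n)$ on $\{\|\boldsymbol u\|\le4r\}$. Lemma 2 therefore covers the rounded data.

## APPENDIX B

*Proof of Theorems 1(a) and 2(a).* Lemma 2 applies in both settings. By (13) and convexity, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|=o(r)$ and $\hat\sigma/\sigma_0\to1$.

**The surrogate.** On $\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|\le3r$, (12) bounds the Hessian, gradient and value of $L_h-Q$ by $Cn\varepsilon_n$, $Cn\varepsilon_nr$ and $Cn\varepsilon_nr^2$, respectively. The product rule gives

$$\|n^{-1}\nabla^2V(\boldsymbol\beta)-\boldsymbol H\|\le C\varepsilon_n\quad\text{for all }\boldsymbol\beta\in\mathbb R^m.\tag{14}$$

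Thus $V$ is convex, and it equals $L_h$ when $\|\boldsymbol u\|\le r$. By Lemma 2, the measures (5) formed with $L$ and with $V$ both concentrate on $\mathcal A$. There their unnormalized densities agree up to a factor $1+o(1)$.

Since $0\le U(t)-|t|^q\le n^{-2}$, replacing $|t|^q$ by $U(t)$ costs another factor $1+o(1)$ throughout the range in step (c). The target of steps (c) and (d) is therefore within $o(1)$ of the posterior in total variation.

**A Poincaré inequality.** On this range, $\ell=\eta n^{-q/2}=o(1)$ uniformly. This is where $\alpha<q/2$ or $\gamma<q/2$ is used. In the variable $\boldsymbol t=\sqrt n\boldsymbol\beta$, write $\mu_{\sigma,\eta}\propto e^{-\Psi}$. The prior contributes the terms

$$\ell(t_j^2+n^{1-4/q})^{q/2}=\ell(t_j^2+1)^{q/2}+O(\ell).$$

The first term on the right has second derivative bounded by $\ell$, and the remainder is uniformly bounded. By (14), the Bakry–Émery criterion and the Holley–Stroock perturbation lemma (see [2]), the conditional law of $t_j$ given the other coordinates has spectral gap at least $\sigma H_{jj}-o(1)$.

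We combine these gaps by the argument of Helffer [13], as presented by Ledoux [18]. Let $\mathcal L_j=\partial_{jj}-\Psi_j\partial_j$ and $\mathcal L=\sum_j\mathcal L_j$, where subscripts on $\Psi$ denote derivatives. For smooth compactly supported $F$, integration by parts gives

$$E(\mathcal LF)^2=E\|\nabla^2F\|_{\mathrm F}^2+E(\nabla F'\,\nabla^2\Psi\,\nabla F)
\ge\sum_jE(\mathcal L_jF)^2+E\sum_{j\ne j'}\Psi_{jj'}\,\partial_jF\,\partial_{j'}F.$$

The conditional gaps imply $E(\mathcal L_jF)^2\ge\{\sigma H_{jj}-o(1)\}E(\partial_jF)^2$. By (14), the off-diagonal part of $\nabla^2\Psi$ differs from that of $\sigma\boldsymbol H$ by $o(1)$ in operator norm. Hence

$$E(\mathcal LF)^2\ge\{\sigma/B-o(1)\}E\|\nabla F\|^2.$$

This is the dual form of the Poincaré inequality with $\kappa\ge c$.

**Running time.** Both $\|\nabla^2\Psi\|$ and $\|\nabla\Psi(\sqrt n\hat{\boldsymbol\beta})\|$ are at most $M=n^C$. Also, (14) gives a quadratic lower bound on $\Psi$. The law $N(\sqrt n\hat{\boldsymbol\beta},(2M)^{-1}\boldsymbol I)$ therefore has density at most $\exp(n^C)$ relative to $\mu_{\sigma,\eta}$. Started there, the proximal sampler reaches any prescribed inverse-polynomial $\chi^2$ error in polynomial time.

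The gradient of $\log Z$ is $-E(V,\sum_jU(\beta_j))$, and its Hessian is the corresponding covariance matrix. By the quadratic lower bound, the first four moments of these two variables are polynomially bounded.

A grid of polynomial size, with polynomially many draws per point, thus determines $\log Z$ up to a constant and a uniform error $o(1)$, with probability $1-o(1)$. The logarithm of the explicit factor in step (c) is also polynomially Lipschitz. Steps (c) and (d) consequently have total variation error $o(1)$. Stopping after a fixed polynomial number of operations changes this by only $o(1)$. □

## APPENDIX C

We use the notation of Section 4.

**Lemma 3.** *Let $\Theta\ge k^{16}$. Consider a density on a set containing $[-2t_q,2t_q]^k$ that is proportional to*

$$\exp\Big[\Theta\Big\{-\tfrac12(\boldsymbol t-\boldsymbol t^*)'(\boldsymbol I_k+\theta\boldsymbol J)(\boldsymbol t-\boldsymbol t^*)-\sum_j|t_j|^q+\mathcal E(\boldsymbol t)\Big\}\Big],\tag{15}$$

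*where $|\mathcal E(\boldsymbol t)|\le k^{-6}(k+\|\boldsymbol t\|^2)$. For large $k$, it gives probability at most $e^{-\sqrt\Theta}$ to $\{|t_1-\iota t_q|>1/k\}$.*

*Proof.* By the definition of $\boldsymbol t^*$, the expression in braces equals, up to a constant,

$$\mathcal G(\boldsymbol t)=-\sum_j\varphi(t_j)+\theta\big(t_q\boldsymbol a'\boldsymbol t-\tfrac12\boldsymbol t'\boldsymbol J\boldsymbol t\big)+\mathcal E(\boldsymbol t).$$

The function $\varphi$ grows quadratically at infinity, satisfies $\varphi''(t_q)>0$, and behaves like $|t|^q$ near zero. Hence $\varphi(t)\ge c\,\mathrm{dist}(t,\{0,t_q\})^2$.

Write $\boldsymbol t=t_q\boldsymbol z+\boldsymbol d$, where $t_q\boldsymbol z$ is a nearest point of $\{0,t_q\}^k$. The middle term of $\mathcal G$ is

$$\theta t_q^2F(\boldsymbol z)+O(\theta k^{3/2}\|\boldsymbol d\|+\theta k\|\boldsymbol d\|^2).$$

Young's inequality and $\theta^2k^3=\theta/k$ give

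$$\mathcal G(\boldsymbol t)\le\theta t_q^2F(\boldsymbol z)-c\|\boldsymbol d\|^2+C\theta/k.$$

Let $F_*=\max F$. If $|t_1-\iota t_q|>1/k$, then either $F(\boldsymbol z)\le F_*-1$ or $\|\boldsymbol d\|>1/k$. In both cases,

$$\mathcal G(\boldsymbol t)\le\theta t_q^2(F_*-1)-\tfrac c2\|\boldsymbol d\|^2+C\theta/k.$$

The integral of $e^{\Theta\mathcal G}$ over this event is thus at most $2^k\exp[\Theta\theta\{t_q^2(F_*-1)+C/k\}]$.

On the cube $\|\boldsymbol d\|_\infty\le\Theta^{-1/q}$ around a maximizer, $\sum_j\varphi(t_j)\le Ck/\Theta$. The total integral is therefore at least $\exp\{\Theta\theta(t_q^2F_*-C/k)-Ck\log\Theta\}$. Since $\Theta\theta\ge\Theta^{3/4}$ and $k\le\Theta^{1/16}$, the result follows. □

*Proof of Proposition 2 for fixed $\lambda$.* Here $m=k$ and $\sigma_0=1$. Also,

$$\Theta\asymp n^{(2\gamma-q)/(2-q)}\le n^{(1-q)/(2-q)},\qquad\tau=O(n^{-1/4}).$$

Apply Appendix A with exponent $1/4$. Choose $D$ so large that

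$$k\le n^{\min(\alpha,1/20)},\qquad\Theta\ge k^{16},\qquad k\Theta\le\sqrt n,\qquad\varepsilon_n\le k^{-7}.$$

Then $\|\boldsymbol\beta^*\|=O(\sqrt k\tau)=o(r)$ and $\lambda\sum_j|\beta_j^*|^q=O(k\Theta)$, so Lemma 2 applies.

Restrict to $\mathcal A$, condition on $\sigma$, and put $\boldsymbol\beta=\tau\boldsymbol t$. We have $\|\boldsymbol W\|\le k\sqrt n$ and $\sum_j|t_j|^q\le k+\|\boldsymbol t\|^2$. By (8), (10) and (13), the density of $\boldsymbol t$ has the form (15), with

$$|\mathcal E(\boldsymbol t)|\le C(k\Theta^{-1/2}+\varepsilon_n)(k+\|\boldsymbol t\|^2)\le Ck^{-7}(k+\|\boldsymbol t\|^2).$$

Lemma 3 completes the proof. □

*Proof of Proposition 2 for the Gamma prior.* Under $\pi_\eta$, the variable $\sqrt n\beta_j$ has variance $\omega(\eta)=n\kappa_q\eta^{-2/q}$ and fourth moment $C\omega(\eta)^2$. Put $\omega_0=\omega(\eta_0)$. By (9) and (10),

$$md_0\omega_0=qb_0\eta_0,\qquad\omega_0\asymp n^{-2\xi/(2+q)},\qquad\Theta\asymp n^{2\xi q/(4-q^2)}.\tag{16}$$

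Apply Appendix A with exponent $(1+q)/4$, so that $\varepsilon_n$ does not depend on $\xi$. Choose $\xi$ so small that $q/2+\xi<\min\{\alpha,(1+q)/4\}$ and

$$\varepsilon_n+m^{-1/2}\log n\le\omega_0^2,\qquad m\omega_0^2\ge n^{q/3},\qquad\Theta\le n^{q/20}.$$

Then choose $D\ge20/q$ so large that $\Theta\ge k^{16}$ and $\omega_0^{1/3}\le k^{-7}$. In particular, $\|\boldsymbol\beta^*\|=O(\sqrt k\tau)=o(r)$ and $k\Theta\le n^{q/10}$.

Split $\boldsymbol u=(\boldsymbol v,\boldsymbol w)$ and $\boldsymbol x_i=(\boldsymbol x_{iS},\boldsymbol x_{iN})$ after the first $k$ coordinates. By Lemmas 1 and 2, at a total variation cost of $o(1)$ we may replace the loss by $R_h$ and restrict to

$$\|\boldsymbol v\|\le r,\qquad\|\boldsymbol w\|\le r,\qquad|\sigma-1|\le r,\qquad1/n\le\eta\le m\log^2n.$$

This step also removes the rounding.

We use a leave-out argument. For $\vartheta=(\boldsymbol w,\sigma,\eta)$ in this range, define the probability measure

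$$\nu(d\vartheta)\propto\sigma^{n-1}e^{-\sigma R_h(\boldsymbol 0,\boldsymbol w)}g(\eta|\sigma)\prod_j\pi_\eta(w_j)\,d\vartheta.$$

The posterior of $\vartheta$ is then proportional to $N(\vartheta)\nu(d\vartheta)$, where

$$N(\vartheta)=\int_{\|\boldsymbol v\|\le r}e^{-\sigma\{R_h(\boldsymbol v,\boldsymbol w)-R_h(\boldsymbol 0,\boldsymbol w)\}}\prod_{j\le k}\pi_\eta(\beta_j^*+v_j)\,d\boldsymbol v.\tag{17}$$

**Step 1. The null coefficients determine $\eta$.** We show that, w.h.p.,

$$\nu\big(|\eta/\eta_0-1|>\omega_0^{1/3}\big)\le\exp(-n^{q/3}).\tag{18}$$

Let $\boldsymbol t=\sqrt n\boldsymbol w$, and let $\boldsymbol\zeta$ consist of the last $m-k$ coordinates of $\boldsymbol W/\sqrt n$. By (11), w.h.p. $\|\boldsymbol\zeta\|^2=mp(1-p)+O(m\omega_0)$. By (8) and (13),

$$-\sigma\{R_h(\boldsymbol 0,\boldsymbol w)-R_h(\boldsymbol 0,\boldsymbol 0)\}=\boldsymbol\zeta'\boldsymbol t-\tfrac12I_0\|\boldsymbol t\|^2+O\{\varepsilon_n(m+\|\boldsymbol t\|^2)\}.$$

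Also, $\log g(\eta|\sigma)=-b_0\eta+O(m\omega_0^2)$. Put $I_\pm=I_0\pm C\varepsilon_n$ and

$$M_\pm(\eta)=E_\eta\big[\exp(\boldsymbol\zeta'\boldsymbol t-\tfrac12I_\pm\|\boldsymbol t\|^2);\ \|\boldsymbol t\|\le\sqrt n\,r\big],$$

where $E_\eta$ is the prior expectation. Up to a common constant and factors $\exp\{O(m\omega_0^2)\}$, the $\nu$-density of $\eta$ lies between $e^{-b_0\eta}M_+(\eta)$ and $e^{-b_0\eta}M_-(\eta)$.

For the lower bound, symmetry of the prior gives

$$E_\eta e^{\zeta_jt_j-I_+t_j^2/2}\ge E_\eta\big(1+\tfrac12\zeta_j^2t_j^2\big)\big(1-\tfrac12I_+t_j^2\big)
=1+\tfrac12(\zeta_j^2-I_+)\omega(\eta)-O\{\zeta_j^2\omega(\eta)^2\}.$$

Take logarithms and sum, using $|\zeta_j|\le\log n$. The truncation in $M_+$ removes at most $e^{-cn^{3/5}}$, which is negligible. By (16), for $|\eta-\eta_0|\le1$,

$$e^{-b_0\eta}M_+(\eta)\ge\exp\{-b_0\eta_0(1+q/2)-Cm\omega_0^2\log^4n\}.\tag{19}$$

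For the upper bound, average over $\boldsymbol\zeta$ using (11). This gives

$$E_{\boldsymbol\zeta}M_-(\eta)\le\big(E_\eta e^{-d_-t_1^2/2}\big)^{m-k},\qquad d_-=I_--\varsigma^2=d_0+O(\varepsilon_n).$$

The inner expectation decreases as $\omega(\eta)$ increases, and it is at most $1-d_-\omega(\eta)/2+C\omega(\eta)^2$. With $z=\eta/\eta_0$, it follows that

$$e^{-b_0\eta}E_{\boldsymbol\zeta}M_-(\eta)\le\exp\Big[-b_0\eta_0\Big\{z+\frac q2\min\Big(z^{-2/q},1+\frac4q\Big)\Big\}+Cm\omega_0^2\Big].$$

The expression in braces is at least $1+q/2+c\min\{1,(z-1)^2\}$. When $|z-1|>\omega_0^{1/3}$, its excess over $1+q/2$ lowers the exponent by at least $c\eta_0\omega_0^{2/3}\asymp m\omega_0^{5/3}$. This dominates all the error terms. Integrate over these values of $\eta$, apply Markov's inequality with a factor $n$, and compare with (19). This proves (18).

**Step 2. The null coefficients hardly change the signal score.** Define

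$$\boldsymbol\Delta(\boldsymbol w)=\nabla_{\boldsymbol v}R_h(\boldsymbol 0,\boldsymbol w)-\nabla_{\boldsymbol v}R_h(\boldsymbol 0,\boldsymbol 0)=-\sum_i\boldsymbol x_{iS}\,d_i(\boldsymbol w),$$

where $d_i(\boldsymbol w)=\tilde\rho'(e_i-\boldsymbol x_{iN}'\boldsymbol w)-\tilde\rho'(e_i)$, so that $|d_i|\le1$. By the Cauchy–Schwarz inequality and (12),

$$\sum_i|d_i(\boldsymbol w)|\le\int_0^1\sum_iK_h(e_i-y\,\boldsymbol x_{iN}'\boldsymbol w)\,|\boldsymbol x_{iN}'\boldsymbol w|\,dy\le Cn\|\boldsymbol w\|.$$

Hence, w.h.p.,

$$\sup_{\|\boldsymbol w\|\le r}\sum_i\|\boldsymbol x_{iS}\|^2d_i(\boldsymbol w)^2\le Ckn^{4/5}\log^2n\le n^{7/8}/4.\tag{20}$$

Because $s$ is even, the law of $(\boldsymbol x_{iS},\boldsymbol x_{iN},e_i)$ is unchanged when $\boldsymbol x_{iS}$ is multiplied by an independent random sign. Neither $\nu$, nor $d_i$, nor the left side of (20) depends on these signs.

For random signs $\epsilon_i$ and fixed vectors with $\sum_i\|\boldsymbol b_i\|^2\le A$, one has

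$$E\exp\Big\{\Big\|\sum_i\epsilon_i\boldsymbol b_i\Big\|^2\Big/(4A)\Big\}\le\sqrt2.$$

This follows by writing the exponential of the squared norm as a Gaussian expectation and using $\cosh t\le e^{t^2/2}$. Apply it conditionally on everything except the signs. Fubini's theorem and Markov's inequality give, w.h.p.,

$$\int\exp\{\|\boldsymbol\Delta(\boldsymbol w)\|^2/n^{7/8}\}\,\nu(d\vartheta)\le n.\tag{21}$$

Call $\vartheta$ *good* if $|\eta/\eta_0-1|\le\omega_0^{1/3}$ and $\|\boldsymbol\Delta(\boldsymbol w)\|\le\sqrt n$. By (18) and (21), the remaining set $\mathcal B$ satisfies $\nu(\mathcal B)\le\exp(-n^{q/9})$.

**Step 3. Return to the posterior.** By Lemma 1 and (8),

$$R_h(\boldsymbol v,\boldsymbol w)-R_h(\boldsymbol 0,\boldsymbol w)=\boldsymbol b(\boldsymbol w)'\boldsymbol v+\tfrac12nI_0\,\boldsymbol v'(\boldsymbol I_k+\theta\boldsymbol J)\boldsymbol v+O(n\varepsilon_n\|\boldsymbol v\|^2),\tag{22}$$

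where $\|\boldsymbol b(\boldsymbol w)\|\le k\sqrt n+\|\boldsymbol\Delta(\boldsymbol w)\|$. Since $\pi_\eta$ is a probability density, maximizing the exponent in (17) over $\boldsymbol v$ yields

$$N(\vartheta)\le\exp\{Ck^2+C\|\boldsymbol\Delta(\boldsymbol w)\|^2/n\}.$$

Thus (21) gives $\int N^2d\nu\le ne^{Ck^2}$.

For good $\vartheta$, the event $\max_{j\le k}|\beta_j|\le\tau$ has prior probability at least $2^{-k}$. On it $\|\boldsymbol v\|\le C\sqrt k\tau$, so (22) gives $N(\vartheta)\ge e^{-Ck\Theta}$. By the Cauchy–Schwarz inequality, the posterior probability of $\mathcal B$ is at most

$$2e^{Ck\Theta}\big\{ne^{Ck^2}\nu(\mathcal B)\big\}^{1/2}.$$

This tends to zero because $k^2\le k\Theta\le n^{q/10}$.

**Step 4. The signal coefficients.** Fix a good $\vartheta$, and now put $\boldsymbol t=(\beta_1,\dots,\beta_k)'/\tau$. By (10) and (22), the conditional density of $\boldsymbol t$ has the form (15), with

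$$|\mathcal E(\boldsymbol t)|\le C(k\Theta^{-1/2}+\varepsilon_n+\omega_0^{1/3})(k+\|\boldsymbol t\|^2)\le Ck^{-7}(k+\|\boldsymbol t\|^2).$$

Its domain contains $[-2t_q,2t_q]^k$, since $\sqrt k\tau=o(r)$. Lemma 3 and Step 3 prove the proposition. □

*Proof of Theorems 1(b) and 2(b).* Given $(G,l)$, construct the distribution of Section 4, with $n=k^D$. Its constants can be computed to polynomially many binary places in polynomial time. A rounded sample of size $n$ can therefore be generated in polynomial time, with total variation error $o(1)$.

Take $c=1/D$. Since $\tau=\{\Theta/(I_0n)\}^{1/2}\ge k^8n^{-1/2}$, we have $n^{-1/2+c}\le\tau/k$. By Proposition 2, an algorithm that $c$-locates the posterior returns a number within $2\tau/k$ of $\iota t_q\tau$ with probability at least $2/3-o(1)$. Comparing this number with $t_q\tau/2$ determines $\iota$. Independent repetition then places the independent set problem in BPP. □

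## APPENDIX D

*Proof of Proposition 1.* Let $\boldsymbol X$ have rows $\boldsymbol x_i'$, and put $\Lambda=n+2\sqrt{mn}\log n$. W.h.p., the matrix $\boldsymbol A=\Lambda\boldsymbol I-\boldsymbol X'\boldsymbol X$ is positive definite and $\|\boldsymbol A\|\le3\sqrt{mn}\log n$.

Set $\boldsymbol b=\sigma\boldsymbol\beta$ and introduce $\boldsymbol z|\boldsymbol b\sim N(\boldsymbol A\boldsymbol b,\boldsymbol A)$, as in [19]. Given $\boldsymbol z$, the coordinates of $\boldsymbol b$ are independent. The negative log density of $\boldsymbol z$ has Hessian

$$\boldsymbol A^{-1}-\mathrm{diag}\{\mathrm{Var}(b_j|\boldsymbol z)\}.$$

The conditional density of $\sqrt\Lambda\,b_j$ is proportional to $\exp\{-(t-t_0)^2/2-\ell|t|^q\}$ for some $t_0$, where $\ell=\lambda\Lambda^{-q/2}$. Since $\big||t|^q-|t_0|^q\big|\le|t-t_0|^q$, its second moment about $t_0$ is at most $C(1+\ell^{2/(2-q)})$. Therefore

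$$\|\boldsymbol A\|\max_j\mathrm{Var}(b_j|\boldsymbol z)\le C\sqrt{m/n}\,\log n\,\big\{1+(mn^{-q/2}\log^2n)^{2/(2-q)}\big\}.$$

The right side tends to zero when $\alpha<(2+q)/(6-q)$. The Hessian is then at least $\boldsymbol A^{-1}/2$. □
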